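\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsfonts,booktabs}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\Ls}{\mathcal{L}^{\ast}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Learning Deterministic Two-Clock Timed Automata Is Unconditionally Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that deterministic timed automata with two clocks cannot be learned in polynomial time from membership and equivalence queries by any algorithm whose hypotheses are timed automata. No complexity assumption is used. On targets of size $s$, every learner needs $2^{s^{\Omega(1)}}$ queries or a hypothesis of that size, although the counterexamples have polynomial size. This holds even if the learner is computationally unbounded, may submit nondeterministic hypotheses with any number of clocks, and has a powerful teacher who reveals the resets and guards along every run. The bound gives an exact threshold: for any fixed number of clocks greater than one, polynomial learning from a powerful teacher is possible if and only if the constants are polynomially bounded. For deterministic hypotheses we also prove an exponential lower bound when the only constant is $1$ and the number of clocks grows.
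\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Active automata learning starts from Angluin's $L^*$ algorithm~\cite{Angluin87}. A learner asks whether chosen words belong to an unknown regular language. It also proposes hypothesis automata, which a teacher either confirms or refutes with a counterexample. The number of queries and the sizes of the hypotheses are polynomial in the sizes of the target and of the counterexamples. Much later work seeks the same guarantee for richer models.

For deterministic timed automata (DTAs)~\cite{AlurD94}, the most visible difficulty is that clock resets cannot be observed. Teng, Zhang and An~\cite{TengZA24} isolate it by means of a \emph{powerful teacher}, who reports the resets along a run. With this teacher they learn DTAs with several clocks. Without it, their learner guesses the resets at an exponential extra cost, and they propose constraint solving~\cite{XuAZ22} as a way to scale up.

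Even with the powerful teacher, however, their bounds on the number of queries and on the size of the hypotheses are polynomial only in the number of clock regions. This number is exponential in the number of clocks and in the bit length of the constants. It is natural to ask whether a better algorithm, perhaps with the help of a solver, could replace it by the size of the target. Such an algorithm would be a true counterpart of $L^*$ for timed automata.

In this paper we show that there is none, already for two clocks. The obstacle is neither the hidden resets nor the cost of computation. Small timed automata are unable to express the equivalence queries that the learner needs to ask.

The idea of the proof is as follows. We construct a language $\Ls$ and a family of small DTAs that approximate it so well that, on every single word, only an exponentially small fraction of them is wrong. A teacher can then answer according to $\Ls$ for exponentially long, unless the learner proposes an automaton for $\Ls$ itself. The language $\Ls$ asks whether two sequences of numbers are equal. The two clocks compute a checksum, which guarantees that unequal sequences differ in many places, and the locations compare random fingerprints.

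The main step is to show that $\Ls$ has no small timed automaton, however many clocks it uses. Additional clocks can normally serve as a random-access memory. We disable this memory by inserting delays whose total can take more values than the hypothesis has constants. Two clocks can follow such a jump step by step and preserve their difference. To the hypothesis, all clocks last reset before the jump look alike after it.

The results are the following.
\begin{itemize}
\item An unconditional trade-off between queries and hypothesis size for two-clock DTAs, valid for nondeterministic hypotheses with any number of clocks (Theorem~\ref{thm:two}).
\item A trade-off for DTAs with many clocks and the single constant $1$, valid for deterministic hypotheses (Theorem~\ref{thm:many}).
\item An exact characterization of polynomial learnability from a powerful teacher, for every fixed number $k\geq2$ of clocks (Theorem~\ref{thm:threshold}).
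\end{itemize}
To our knowledge, these are the first unconditional superpolynomial lower bounds for learning DTAs from membership and equivalence queries.

\paragraph{Structure} Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:deceptive} gives the adversary argument. Sections~\ref{sec:two} and~\ref{sec:many} contain the two constructions, and Section~\ref{sec:complexity} derives their consequences. Related work and open problems follow in Sections~\ref{sec:related} and~\ref{sec:conclusion}. Every proof is given in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

For a prime $p$, let $\F_p$ be the field with $p$ elements and $\langle\cdot,\cdot\rangle$ the standard inner product on $\F_p^n$.

\subsection{Timed automata}

We use the model of~\cite{AlurD94,TengZA24}. A \emph{timed word} over $\Sigma$ is a finite sequence of actions from $\Sigma$, each preceded by a non-negative real delay.

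\begin{definition}[Timed automata]
A timed automaton is a tuple $\A=(\Sigma,L,l_0,F,\mathcal{C},\Delta)$ with locations $L$, initial location $l_0$, accepting locations $F$, clocks $\mathcal{C}$ and transitions $\Delta$, where all sets are finite. A transition has a source, an action, a guard, a set of clocks to reset, and a target. A guard is a conjunction of comparisons of a clock with a natural number.
\end{definition}

Clocks start at $0$ and advance with time. A \emph{run} is a path from $l_0$ that reads the word and whose guards hold when their actions occur. Thus, if the $e$-th action occurs at time $\tau_e$ and $\tau_0=0$, the value of a clock tested at action $e$ is $\tau_e-\tau_{e'}$. Here $e'<e$ is the last action that reset the clock, or $0$ if there is none. A word is accepted if some run on it ends in $F$.

The automaton is a \emph{DTA} if every word has at most one run, and a \emph{complete} DTA (CTA) if every word has exactly one. The \emph{size} of an automaton, or of a word with rational delays, is the length of its description with numbers in binary. With $k$ clocks and constants at most $\kappa$, the number of clock regions is at most~\cite{AlurD94}
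\[
\Lambda=k!\,2^k(2\kappa+2)^k .
\]

\subsection{Learning from a powerful teacher}

The teacher holds a target CTA. A \emph{membership query} asks whether a word is accepted. An \emph{equivalence query} submits a hypothesis; the teacher confirms it if it has the target language and otherwise returns a word on which the two disagree. A \emph{normal teacher} answers only these queries.

The \emph{powerful teacher} of~\cite{TengZA24} also answers \emph{reset information queries}, which return the resets along a run. Words in its membership queries are annotated with clock values and resets, and its counterexamples are annotated with resets. In our lower bounds it may reveal the guards along these runs as well. The bounds therefore hold for a normal teacher too.

A \emph{learner} is a possibly randomized strategy that asks queries until a hypothesis is confirmed. Its computing power is unlimited, and it may know the family from which the target is drawn.

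\begin{definition}[Hardness]\label{def:hard}
Let $\HH$ be a class of timed automata and $W$ a set of timed words. A family of CTAs is \emph{$(Q,N)$-hard for $\HH$ with test words $W$} if the following holds. For every learner with hypotheses in $\HH$, there are a target in the family and a powerful teacher for it such that, with probability at least $3/4$:
\begin{itemize}
\item the learner asks more than $Q$ queries or submits a hypothesis of size greater than $N$; and
\item all counterexamples received until then belong to $W$.
\end{itemize}
\end{definition}

In that event the running time exceeds $\min(Q,N)$. Our test words will be short, so the time cannot be charged to long counterexamples.

\section{Deceptive families of timed automata}\label{sec:deceptive}

We use the certificate method of Heged\H{u}s~\cite{Hegedus95} and Hellerstein et al.~\cite{HellersteinPRW96}, with one additional condition that makes reset information useless.

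\begin{definition}[Deceptive family]
A finite family $(\A_u)_u$ of CTAs with the same actions and clocks is \emph{$(\varepsilon,N)$-deceptive for $\HH$ with test words $W$} if there is a timed language $\Ls$ such that:
\begin{itemize}
\item[(D1)] on every timed word, the runs of all $\A_u$ have the same sequence of guards and resets;
\item[(D2)] on every timed word, $\A_u$ disagrees with $\Ls$ for at most a fraction $\varepsilon$ of the indices $u$;
\item[(D3)] every $\Hy\in\HH$ of size at most $N$ disagrees with $\Ls$ on some word of $W$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:adversary}
If $\varepsilon Q\leq1/4$, then an $(\varepsilon,N)$-deceptive family is $(Q,N)$-hard, for the same class and the same test words.
\end{lemma}

\section{Learning DTAs with two clocks}\label{sec:two}

This section establishes the main result.

\begin{theorem}\label{thm:two}
There is a positive integer $c$ with the following property. Let $q,h\geq1$ be integers, and let either
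\begin{itemize}
\item[(A)] $\HH$ be the class of all timed automata and $\lambda=h^2$, or
\item[(B)] $\HH$ be the class of timed automata with at most $h$ clocks and $\lambda=h$.
\end{itemize}
For every prime $p\geq cq\lambda$ there is a family of CTAs with two actions, two clocks, at most $cp^3$ transitions and constants at most $p^{cq\lambda}$ that is $(p^q,p^h)$-hard for $\HH$. Its test words have at most $p$ actions and integer delays at most $p^{cq\lambda}$.
\end{theorem}

Put $w=h+2$. Let $\eta=2wh$ in case~(A) and $\eta=2h$ in case~(B), so that $\eta\leq6\lambda$. Further put
\[
r=2q,\qquad n=5\eta+3,\qquad m=2rn+(2r+3)w .
\]
Since $n\leq6.5\eta$ and $w\leq1.5\eta$, we have $m\leq37q\eta$. We take $c\geq480$, which ensures
\begin{equation}\label{eq:p}
p\geq 2m+4 .
\end{equation}

\subsection{Blocks and checksum}

A \emph{block} is an integer in $[0,p^n)$. In inner products we identify it with its vector of base-$p$ digits in $\F_p^n$. For a tuple $x=(x_1,\dots,x_r)$ of blocks, define
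\[
S(x)=\sum_{j=1}^{r}g_jx_j,\qquad
g_j=\sum_{t=0}^{q-1}(j^t\bmod p)\,p^{(n+2)t}.
\]
Note that $g_j\geq1$. Let $G=p^{q(n+2)}$, and let $S_{\max}$ be the value of $S$ when all blocks equal $p^n-1$.

\begin{lemma}\label{lem:checksum}
We have $0\leq S(x)\leq S_{\max}<G$. If $S(x)=S(y)$ and $x\neq y$, then $x_j\neq y_j$ for at least $q+1$ indices $j$.
\end{lemma}

\subsection{Timed words and target automata}

Our words consist of $m$ \emph{rounds}, each an action $a$ followed by an action $b$. Rounds are grouped into \emph{segments}. A segment carries an integer, one base-$p$ digit per round. Segments are grouped into \emph{phases} $0,\dots,2r+1$.
\begin{itemize}
\item Phase $0$ is a \emph{mask} segment carrying $\mu$, followed by jump segment $0$.
\item For $1\leq i\leq2r$, phase $i$ is a \emph{data} segment followed by jump segment $i$. The data segment carries $x_j$ if $i=2j-1$ and $y_j$ if $i=2j$.
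\item Phase $2r+1$ is an \emph{unmask} segment carrying $\mu'$.
\end{itemize}
\emph{Jump} segment $i$ carries an integer $J_i$. Data segments have $n$ rounds, and all other segments have $w$ rounds. Thus $\mu,\mu',J_i\in[0,p^w)$.

Every round has two parameters $\alpha$ and $\delta$. Its $a$ occurs $\alpha$ time units after the previous $a$, and its $b$ occurs $\alpha+\delta$ time units after the previous $b$. In the first round both are measured from time $0$. Let
\[
M=4Gp^w,\qquad U_i=Mp^{(w+1)i+1}.
\]
If a round carries the digit $d$ of weight $p^t$ in its segment, its parameters are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
segment & $\alpha$ & $\delta$\\
\midrule
mask & $M$ & $2Gp^td$\\
data $x_j$ & $M$ & $g_jp^td$\\
data $y_j$ & $M$ & $g_jp^t(p-1-d)$\\
jump $i$ & $M+U_ip^td$ & $0$\\
unmask & $M$ & $2Gp^t(p-1-d)$\\
\bottomrule
\end{tabular}
\end{center}

We denote the resulting word by $\omega(\mu,J,x,y,\mu')$, where $J=(J_0,\dots,J_{2r})$. The \emph{lag} of a round is the time from its $a$ to its $b$. It equals the sum of the values $\delta$ so far. This is the familiar encoding of a counter by two clocks~\cite{HaaseOW12,FearnleyJ15}. Let $D=2G(p^w-1)+S_{\max}$.

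\begin{lemma}\label{lem:lag}
Every lag lies in $[0,M)$, so the actions do alternate. The word determines $\mu,J,x,y,\mu'$. The last lag equals $D$ if and only if $\mu=\mu'$ and $S(x)=S(y)$.
\end{lemma}

\begin{definition}[Target automata]
For $u=(u_1,\dots,u_r)\in(\F_p^n)^r$, the automaton $\A_u$ has clocks $c_a$ and $c_b$. Every $a$ resets exactly $c_a$, and every $b$ resets exactly $c_b$. A location has two components.
\begin{itemize}
\item The first component counts the actions and determines the guards. In a jump round, $a$ has a guard $c_a=\alpha$ for each digit; the digit is stored until the following $b$, which has the guard $c_b=\alpha$. In any other round, $a$ has the guard $c_a=M$, and $b$ has a guard $c_b=M+\delta$ for each digit. The last $b$ also requires $c_a=D$.
\item The second component lies in $\F_p\cup\{\mathit{fail}\}$ and starts at $0$. During phases $2j-1$ and $2j$ it accumulates $\langle u_j,x_j\rangle-\langle u_j,y_j\rangle$ digit by digit. If the result is nonzero, it becomes $\mathit{fail}$ permanently.
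\end{itemize}
A location is accepting if exactly $2m$ actions have been read and its second component is not $\mathit{fail}$. All remaining cases lead to a rejecting sink, through guards that depend only on the first component.
\end{definition}

The test words are all words $\omega(\mu,J,x,y,\mu)$. The language $\Ls$ consists of the test words with $x=y$.

\begin{lemma}\label{lem:targets}
Each $\A_u$ is a CTA with $O(p^3)$ transitions and constants $p^{O(q\lambda)}$. The family satisfies (D1), and it satisfies (D2) with $\varepsilon=p^{-q-1}$.
\end{lemma}

\subsection{Hiding old clocks from a hypothesis}

It remains to prove (D3). We first illustrate the purpose of the jumps.

\begin{example}
Suppose that everything so far has happened by time $10$. Let the next three rounds be lengthened by $10^2d_0$, $10^3d_1$ and $10^4d_2$, for decimal digits $d_0,d_1,d_2$. Thirty constants suffice to follow these rounds one at a time. Afterwards, the values of all clocks last reset before the jump lie in a window of length $10$. There are $1000$ disjoint possible windows. If a hypothesis has fewer than $1000$ constants, one of the windows contains none of them, and no guard can separate two values in it.
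\end{example}

The mask plays the same role for the lag: it moves the lag to a range in which the hypothesis has no constant.

Fix a timed automaton $\Hy$ with at most $p^h$ distinct constants. Call two reals \emph{similar} if they compare in the same way with each of these constants. Replacing clock values by similar ones does not change the truth of any guard of $\Hy$.

Given $\mu$ and $J$, write $\omega(x,y)=\omega(\mu,J,x,y,\mu)$. Let $\tau_e(x,y)$ be the time of its $e$-th action, with $\tau_0=0$. For an action $e$ in phase $i\geq1$, an index $e'<e$ is \emph{recent} if it belongs to jump segment $i-1$ or to phase $i$. All other indices $e'<e$, including $0$, are \emph{old}.

\begin{lemma}\label{lem:blind}
There are $\mu$ and $J$ such that the following hold for every action $e$ in every phase $i\geq1$.
\begin{enumerate}
\item The numbers $\tau_e(x,y)-\tau_{e'}(x,y)$, taken over all $x,y$ and all old $e'$, are pairwise similar.
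\item If $i\leq2r$ and $e'$ is a fixed recent index, then the similarity class of $\tau_e(x,y)-\tau_{e'}(x,y)$ depends only on the block carried by phase $i$.
\end{enumerate}
\end{lemma}

\subsection{Splicing runs}

By Lemma~\ref{lem:blind}, only the location and the resets made during a jump can pass information from one phase to the next. This is too little to compare $x_j$ with $y_j$.

\begin{lemma}\label{lem:splice}
Let $\Hy\in\HH$ have at most $p^h$ transitions and at most $p^h$ distinct constants. Choose $\mu$ and $J$ by Lemma~\ref{lem:blind}. If $\Hy$ accepts $\omega(x,x)$ for every $x$, then it accepts $\omega(x,x')$ for some $x\neq x'$.
\end{lemma}

This gives (D3), and Theorem~\ref{thm:two} follows.

The proof uses only the invariance of guards under similarity. It therefore allows arbitrary Boolean combinations of comparisons as guards. If the hypotheses have a bounded number of clocks, they may also contain \emph{diagonal} comparisons of clock differences with constants, as the region guards of~\cite{TengZA24} do. The usual elimination~\cite{BerardPDG98} stores in the location how each difference compares with the constants. For a bounded number of clocks, this increases the size only polynomially.

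\section{Learning DTAs with the single constant 1}\label{sec:many}

Jumps need large constants. We now show that many clocks can take their place, provided that the hypotheses are deterministic.

\begin{theorem}\label{thm:many}
There is a positive integer $c'$ with the following property. For all integers $q,h\geq1$ there is a family of CTAs with three actions, the single constant $1$, and at most $c'qh^5$ clocks and transitions that is $(2^q,2^h)$-hard for the class of all DTAs. Each test word has at most $c'qh^5$ actions, with equal delays that sum to $1$.
\end{theorem}

We use two classical results.
\begin{itemize}
\item For every $q\geq1$ there is a linear code $C\subseteq\F_2^R$ of length $R=O(q)$ and minimum distance at least $q+2$, defined by at most $R/2$ parity checks on at most six bits each. This follows from the linear distance of Gallager's $(3,6)$-regular codes~\cite{Gallager63}.
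\item An OR of ANDs of ORs of literals that computes the parity of $B$ bits, or its negation, has $2^{\Omega(\sqrt B)}$ gates~\cite{Hastad86}.
\end{itemize}
Fix such a code. Fix an even $B=O(h^2)$ for which these circuits need more than $2^{h+1}+2B+1$ gates. In this section, put $n=2hB+1$ and $m=RBn=O(qh^5)$.

The data form an $R\times B$ array $z$ with entries $z_{j,i}\in\F_2^n$, written row by row as $m$ bits. Call $z$ \emph{admissible} if, for every column $i$ and every $t\leq n$, the $t$-th bits of $z_{1,i},\dots,z_{R,i}$ form a word of $C$. A parity check on at most six bits needs at most $32$ clauses. Hence admissibility is expressed by a CNF with at most $16m$ clauses. Write $\mathit{row}_j(z)=\sum_i z_{j,i}$.

\begin{definition}[Target automata]
For $u\in(\F_2^n)^R$, the automaton $\A'_u$ has actions $0,1,\#$, a clock $c_0$ that is never reset, and a clock $c_\gamma$ for each clause $\gamma$. It first reads $m$ bits with trivial guards. Each bit resets the clocks of the clauses that it satisfies. The automaton then reads $\#$ with the guard
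\[
c_0=1\wedge\bigwedge\nolimits_\gamma c_\gamma<1 .
\]
Besides the position, its location stores a value in $\F_2\cup\{\mathit{fail}\}$, with which it checks that $\langle u_j,\mathit{row}_j(z)\rangle=0$ for every $j$. It accepts after $\#$ if all checks have succeeded. All remaining cases lead to a rejecting sink without resets, through guards that depend only on the position.
\end{definition}

Here $\Ls$ consists of the timed words that spell an array $z$ followed by $\#$, satisfy the displayed guard, and have $\mathit{row}_j(z)=0$ for all $j$. The test words $\omega(z)$ spell an admissible $z$ followed by $\#$, with all delays equal to $1/(m+1)$.

\begin{lemma}\label{lem:manytargets}
The family $(\A'_u)_u$ satisfies (D1), and it satisfies (D2) with $\varepsilon=2^{-q-2}$.
\end{lemma}

On a test word, a hypothesis cannot learn anything from its clocks until the last action. This limits it to the power of a depth-three circuit on a suitable set of inputs.

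\begin{lemma}\label{lem:parity}
Every DTA with at most $2^h$ transitions and at most $2^h$ clocks disagrees with $\Ls$ on some test word.
\end{lemma}

\section{Complexity}\label{sec:complexity}

We compare the lower bounds with the following upper bound. It is essentially that of Teng, Zhang and An~\cite{TengZA24}; the appendix includes a short proof for the exact model used here.

\begin{lemma}\label{lem:upper}
Given $k$ and $\kappa$, a CTA with $s$ transitions can be learned from a powerful teacher, with DTA hypotheses, in time polynomial in $s$, $\Lambda$ and the size of the largest counterexample received.
\end{lemma}

Let $\kappa(s)\leq2^s$ be a function. Consider, for each $s$, the CTAs with $k$ clocks, at most $s$ transitions and constants at most $\kappa(s)$. A learner for this class is given $s$ and $\kappa(s)$. Call it \emph{polynomial} if there is a polynomial $P$ such that, for every target and teacher, the following holds with probability at least $1/2$. At every moment, the number of queries and the sizes of the hypotheses are at most $P(s+\ell)$, where $\ell$ is the size of the largest counterexample so far.

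\begin{theorem}\label{thm:threshold}
Fix $k\geq2$. The class above has a polynomial learner with a powerful teacher and timed automata as hypotheses if and only if $\kappa(s)$ is bounded by a polynomial in $s$.
\end{theorem}

Thus, with a fixed number $k\geq2$ of clocks, polynomial learning is possible exactly when the region bound is itself polynomial. Other choices of the parameters give explicit bounds.

\begin{corollary}\label{cor:bounds}
For two clocks, each of the following holds for infinitely many $\kappa$, on targets and counterexamples of size $(\log\kappa)^{O(1)}$ with constants at most $\kappa$.
\begin{enumerate}
\item Every learner needs $2^{\Omega((\log\kappa)^{1/3})}$ queries or a hypothesis of that size.
\item Every learner with hypotheses of polynomial size needs $\kappa^{\Omega(1)}$ queries.
\item Every learner with polynomially many queries and a bounded number of clocks needs a hypothesis of size $\kappa^{\Omega(1)}$.
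\end{enumerate}
For $k$ clocks and the single constant $1$, the following holds for infinitely many $k$, on targets and counterexamples of size $k^{O(1)}$.
\begin{enumerate}
\setcounter{enumi}{3}
\item Every learner with deterministic hypotheses needs $2^{\Omega(k^{1/6})}$ queries or a hypothesis of that size. If its hypotheses have polynomial size, it needs $2^{\Omega(k/\log^5k)}$ queries.
\end{enumerate}
\end{corollary}

Item~1 is the bound $2^{s^{\Omega(1)}}$ stated in the abstract. In items~2 and~3 we have $\Lambda=\Theta(\kappa^2)$, so the lower bounds are fixed powers of the region bound. In item~4 the region bound is $2^{O(k\log k)}$.

\section{Related work}\label{sec:related}

\noindent\textbf{Learning timed automata.} Grinchtein et al.~\cite{GrinchteinJL10} learn event-recording automata, in which each action resets its own clock. Our two-clock targets follow this reset discipline. An et al.~\cite{AnCZZZ20} learn one-clock DTAs and introduce a teacher who reveals resets. Xu et al.~\cite{XuAZ22} replace the search over resets by constraint solving, and Doveri et al.~\cite{DoveriGS26} learn a canonical one-clock automaton. For several clocks there are the algorithms of Waga~\cite{Waga23} and of Teng et al.~\cite{TengZA24}. Neither has a bound polynomial in the size of the target.

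\smallskip
\noindent\textbf{Lower bounds for timed automata.} The closest negative result is that of Verwer et al.~\cite{VerwerWW11}. They show that two-clock DTAs cannot be identified from polynomial data, because the shortest word separating two of them can be exponentially long. This does not obstruct active learning, where the learner is allowed time polynomial in the counterexample length. All our test words have polynomial size. Reachability with two clocks is PSPACE-complete~\cite{FearnleyJ15}, but this concerns the teacher's task and does not bound the number of queries.

\smallskip
\noindent\textbf{Lower bounds in query learning.} Angluin~\cite{Angluin90} proved that finite automata cannot be learned in polynomial time from equivalence queries alone. When membership queries are added, query complexity is characterized by certificates~\cite{Hegedus95,HellersteinPRW96}, and Lemma~\ref{lem:adversary} is the easy direction of this characterization. For DNF formulas, Hellerstein and Raghavan~\cite{HellersteinR05} prove lower bounds in this way, and Hellerstein et al.~\cite{HellersteinKSS12} trade the number of equivalence queries against their size. Angluin and Kharitonov~\cite{AngluinK95} prove hardness for nondeterministic automata and for intersections of finite automata under cryptographic assumptions. Inner-product fingerprints and the splicing of runs are standard in communication complexity~\cite{KushilevitzN97}, and our checksum is an integer version of a Reed--Solomon syndrome. The new ingredients are the timed constructions and the size bounds against hypotheses with arbitrarily many clocks.

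\section{Conclusion and Future work}\label{sec:conclusion}

There is no polynomial analogue of $L^*$ for DTAs with two or more clocks that uses timed automata as hypotheses. Revealing resets and guards does not change this, and neither does any amount of constraint solving.

Some restriction on hypotheses is necessary for an unconditional result. On words of bounded size, polynomially many queries suffice if hypotheses may be majority votes of polynomially many DTAs~\cite{BshoutyCGKT96}. Our proofs do not cover hypotheses with silent transitions, which Waga's algorithm uses, or with diagonal guards over an unbounded number of clocks. It is open whether these features allow polynomial learning.

Two quantitative questions also remain. For two clocks, the larger of the query count and the hypothesis size lies between $2^{\Omega((\log\kappa)^{1/3})}$ and $\kappa^{O(1)}$ on targets of size $(\log\kappa)^{O(1)}$, and we do not know its true order. We also do not know whether the region bound remains the exact criterion when the number of clocks grows slowly.

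\appendix

\section{Proofs of Lemmas and Theorems}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:adversary}]
By (D3), for each $\Hy\in\HH$ of size at most $N$ we can fix $\omega_\Hy\in W$ on which $\Hy$ and $\Ls$ disagree. Consider an ideal teacher who answers membership queries according to $\Ls$ and refutes each such $\Hy$ with $\omega_\Hy$. It reports the guards and resets that are common to the family by (D1). Also by (D1), an annotated word either matches no run of any member, and is rejected, or describes the run of every member on one and the same timed word.

Fix the learner's random choices. Let it interact with the ideal teacher until $Q$ queries have been answered or it submits a hypothesis of size greater than $N$. No hypothesis is confirmed. Each answer is correct for $\A_u$ provided that $\A_u$ agrees with $\Ls$ on at most one particular word. By (D2), all the answers are correct for at least a fraction $1-\varepsilon Q\geq3/4$ of the indices $u$.

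Let the real teacher for $\A_u$ return $\omega_\Hy$ whenever this is a counterexample, and give any correct answer otherwise. For the indices just counted, the real interaction coincides with the ideal one. The learner then submits a large hypothesis or has to ask query number $Q+1$. By averaging over the random choices, there is a fixed $u$ for which this happens with probability at least $3/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:checksum}]
By~\eqref{eq:p} we have $r<p$, so
\[
0\leq\sum_{j=1}^r(j^t\bmod p)\,x_j<p^{n+2}\qquad(0\leq t<q).
\]
These $q$ sums are therefore the digits of $S(x)$ in base $p^{n+2}$, and $S(x)<G$. The maximum is $S_{\max}$ because the weights are positive.

If $S(x)=S(y)$, the digits agree. So the integer vector $x-y$ lies in the kernel of the $q\times r$ integer matrix $(j^t\bmod p)_{t,j}$. Modulo $p$, any $q$ of its columns form a Vandermonde matrix with distinct nodes. Their determinant is nonzero modulo $p$, hence nonzero. A nonzero kernel vector thus has more than $q$ nonzero entries.
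\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lag}]
All values $\delta$ are non-negative. Their total, which is the last lag, equals
\[
2G(\mu+p^w-1-\mu')+S(x)+S_{\max}-S(y).
\]
This is less than $4G(p^w-1)+2G<M$. Since $\alpha\geq M$, each $b$ precedes the next $a$. In every round the map from the digit to $(\alpha,\delta)$ is injective, so the word determines all digits. Finally, the last lag minus $D$ equals $2G(\mu-\mu')+S(x)-S(y)$. As $|S(x)-S(y)|<G$, this vanishes exactly when $\mu=\mu'$ and $S(x)=S(y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:targets}]
Different digits have disjoint guards, so $\A_u$ is deterministic, and the sink makes it complete. There are $O(mp^2)$ locations that store a digit, each with $O(1)$ transitions. There are $O(mp)$ other locations, each with $O(p)$ transitions. These counts include the transitions to the sink, and the total is $O(mp^2)=O(p^3)$. Every constant is at most $2M+p^wU_{2r}=p^{O(q\eta)}$.

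The guards and resets depend only on the word and on the first component of the location, which evolves independently of $u$. This proves (D1).

The guards force an accepted word to have the form $\omega(\mu,J,x,y,\mu')$. By Lemma~\ref{lem:lag}, $\A_u$ accepts such a word exactly when $\mu=\mu'$, $S(x)=S(y)$, and $\langle u_j,x_j\rangle=\langle u_j,y_j\rangle$ for all $j$. In particular, it accepts all of $\Ls$. A word outside $\Ls$ can be accepted only if $x\neq y$ and $S(x)=S(y)$. By Lemma~\ref{lem:checksum}, the digit vectors of $x_j$ and $y_j$ then differ for at least $q+1$ indices. For uniform $u$, each of these indices passes its check independently with probability $1/p$. This proves (D2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Choose $\mu,J_0,\dots,J_{2r}$ independently and uniformly from the integers in $[0,p^w)$. Write
\[
\tau_e(x,y)=\beta_e(\mu,J)+\zeta_e(x,y).
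\]
Here $\zeta_e=0$ if $e$ is an $a$. If $e$ is a $b$, then $\zeta_e$ is the sum of $\delta$ over the data rounds up to and including the round of $e$. By Lemma~\ref{lem:checksum}, $0\leq\zeta_e<2G$.

\emph{Item 1.} Let $e$ be in phase $i\geq1$, and put $U=U_{i-1}$. The extra delays in the jump segments before segment $i-1$ total at most $\sum_{i'<i-1}p^wU_{i'}\leq2U/p$. Hence every old index has time at most
\[
T=(m+1)M+2U/p .
\]
By~\eqref{eq:p} and $U\geq pM$,
\[
T+2G\leq(m+2)M+2U/p\leq U/2+2U/p<U .
\]
All the numbers in item~1 lie in the interval $[\beta_e-T,\beta_e+2G]$, whose length is less than $U$. Moreover, $\beta_e$ equals $UJ_{i-1}$ plus a term that does not depend on $J_{i-1}$. When the other parameters are fixed, the $p^w$ values of $J_{i-1}$ therefore give disjoint intervals. At most $p^h$ of them contain a constant of $\Hy$. So item~1 fails for $e$ with probability at most $p^{h-w}=p^{-2}$.

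\emph{Item 2.} Let $i\leq2r$ and let $e'$ be recent. If both actions are $a$, their time difference does not depend on $x,y$. If both are $b$, it depends on $x,y$ only through $\zeta_e-\zeta_{e'}$, which is a sum over data rounds of phase $i$. In both cases item~2 always holds.

Suppose that one action is an $a$ and the other a $b$. The $b$ comes after the mask segment and before the unmask segment, so its lag is $2G\mu+\zeta$ with $\zeta\in[0,2G)$. The time difference is thus
\[
E\pm(2G\mu+\zeta),
\]
where $E$ depends only on $J,e,e'$, and the sign only on $e,e'$. For fixed $J$, the $p^w$ values of $\mu$ confine it to disjoint intervals. Again the probability that the interval contains a constant is at most $p^{-2}$. If it contains none, the similarity class is the same for all $x,y$.

There are at most $2m+\binom{2m}{2}\leq(2m)^2<p^2$ bad events in total. Some choice of $\mu$ and $J$ avoids them all.
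\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:splice}]
The \emph{interface} of a path at jump segment $i$ consists of:
\begin{itemize}
\item the location at the end of the segment;
\item for each clock, the last action of the segment that resets it, or the information that there is none.
\end{itemize}
The interface is determined by the $2w$ transitions in the segment, so it has at most $p^{2wh}$ possible values. In case~(B) it has at most $p^h(2w+1)^h\leq p^{2h}$ values. In both cases the bound is $p^\eta$.

For each $x$, fix an accepting run $\rho_x$ on $\omega(x,x)$. Record $S(x)$ and the $2r+1\leq5q$ interfaces of $\rho_x$. The number of possible records is at most
\[
Gp^{5q\eta}=p^{q(n+2+5\eta)}=p^{q(2n-1)}<p^{rn}.
\]
There are $p^{rn}$ tuples $x$. Hence two tuples $x\neq x'$ have the same record.

Form a sequence $\rho$ of transitions by following $\rho_{x'}$ in phases $2,4,\dots,2r$ and $\rho_x$ in all other phases. Every phase except the last ends with a jump segment, after which both runs are in the same location. So $\rho$ is a path from the initial location to an accepting one. Each jump segment is copied entirely from one of the two runs, so $\rho$ has the same interfaces as both of them.

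We show that $\rho$ satisfies its guards on $\omega(x,x')$. In phase $0$, the transitions and times are those of $\rho_x$. Let $e$ be in phase $i\geq1$. Let $v\in\{x,x'\}$ be the tuple whose run $\rho_v$ is followed in this phase. It suffices to show that, at $e$, each clock has similar values in $\rho$ on $\omega(x,x')$ and in $\rho_v$ on $\omega(v,v)$.

The two paths have the same transitions in phase $i$ and the same interface at jump segment $i-1$. So the index of the last reset of the clock is either old in both paths, or is the same recent index $e'$ in both.
\begin{itemize}
\item If it is old in both, the values are similar by Lemma~\ref{lem:blind}(1).
\item If it is recent and $i\leq2r$, then phase $i$ carries the same block in $\omega(x,x')$ and $\omega(v,v)$. The values are similar by Lemma~\ref{lem:blind}(2).
\item If it is recent and $i=2r+1$, then $e'$ and $e$ come after all data rounds. These rounds contribute $S(x)+S_{\max}-S(x')=S_{\max}$ to the lag in $\omega(x,x')$, exactly as in $\omega(v,v)$. The values are equal.
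\end{itemize}
Thus $\rho$ is an accepting run on $\omega(x,x')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
A hypothesis of size at most $p^h$ has at most $p^h$ transitions and constants. By Lemma~\ref{lem:splice}, it rejects a test word in $\Ls$ or accepts one outside $\Ls$. Together with Lemma~\ref{lem:targets}, this shows that the family is $(p^{-q-1},p^h)$-deceptive. Since $p\geq4$, Lemma~\ref{lem:adversary} applies with $Q=p^q$. A test word has $2m<p$ actions, and its delays are integers no larger than the largest $\alpha$. The stated size bounds hold for a sufficiently large $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:manytargets}]
Guards and resets do not depend on $u$, which gives (D1). Every $\A'_u$ accepts all of $\Ls$.

Consider a word outside $\Ls$ that some $\A'_u$ accepts, and let $z$ be its array. At $\#$ we have $c_\gamma<1=c_0$ for every clause $\gamma$. So every $c_\gamma$ has been reset, and $z$ is admissible. Some $\mathit{row}_j(z)$ is nonzero, say in bit $t$. The $t$-th bits of $\mathit{row}_1(z),\dots,\mathit{row}_R(z)$ form a sum of $B$ codewords, and hence a nonzero codeword. So at least $q+2$ rows have a nonzero sum. For uniform $u$, each of them passes its check independently with probability $1/2$.
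\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
Suppose that such a DTA $\Hy$ agrees with $\Ls$ on all test words. Every test word satisfies the final guard of the targets. So $\Hy$ accepts $\omega(z)$ exactly when all row sums of $z$ are zero.

At each of the first $m$ actions of a test word, every clock of $\Hy$ has a value in $(0,1)$, whatever the earlier resets were. As the constants are integers, the truth of a guard at these actions does not depend on the history. At $\#$, a clock has value $1$ if it has never been reset, and a value in $(0,1)$ otherwise.

Consider the tuples $v=(v_1,\dots,v_R)\in(\F_2^n)^R$ whose $t$-th bits form a codeword for every $t$. There are $|C|^n\geq2^{nR/2}>2^{hRB}$ of them. The array with $z_{j,i}=v_j$ for all $i$ is admissible, and its row sums vanish because $B$ is even. Let $\rho_v$ be the accepting run on its test word. Record the location of $\rho_v$ after each of the $RB$ entries. There are at most $2^{hRB}$ records, so two distinct tuples $v^0,v^1$ have the same one.

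For $\theta\in\{0,1\}^B$, define the admissible array $z^\theta$ by $z^\theta_{j,i}=v_j^{\theta_i}$. Since $B$ is even,
\[
\mathit{row}_j(z^\theta)=(\theta_1+\dots+\theta_B)(v_j^0+v_j^1)
\]
over $\F_2$. Hence $\Hy$ accepts $\omega(z^\theta)$ if and only if $\theta$ has even parity.

On entry $(j,i)$, follow the transitions of $\rho_{v^{\theta_i}}$. These pieces connect because the records agree, and their guards hold as observed above. By determinism, they form the only run on the first $m$ actions of $\omega(z^\theta)$. This run ends in a location $l$ that does not depend on $\theta$.

A clock has been reset in this run exactly when one of the selected pieces resets it. This condition is a disjunction of literals in $\theta$, one disjunction for each clock. At $\#$, every comparison is constant, or is equivalent to one of these disjunctions or to its negation. A negated disjunction is a conjunction of literals. So every guard is an AND of these disjunctions and of literals.

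The word is accepted exactly when the guard of some $\#$-transition from $l$ to an accepting location holds. We obtain an OR of ANDs of ORs for even parity. It has one output gate, at most $2^h$ AND gates, and at most $2^h+2B$ bottom gates. This contradicts the choice of $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
By Lemmas~\ref{lem:manytargets} and~\ref{lem:parity}, the family is $(2^{-q-2},2^h)$-deceptive for DTAs. Apply Lemma~\ref{lem:adversary} with $Q=2^q$. Each target has at most $16m+1$ clocks and $O(m)$ locations. The final guard is used at three locations, and its complement splits into $O(m)$ disjoint guards according to the first comparison that fails. So there are $O(m)=O(qh^5)$ transitions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
A \emph{box} assigns to each clock one of the sets $\{0\},(0,1),\{1\},\dots,\{\kappa\},(\kappa,\infty)$. There are at most $\Lambda$ boxes. As time passes, the region changes only when the box changes, and no box is entered twice. Valuations in the same region pass through the same regions~\cite{AlurD94}. So each region has at most one time-successor region in a given box.

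Define a Mealy machine whose states are the pairs of a location and a region of the target, together with a dead state. An input is an action and a box. If the box cannot be reached by waiting, the machine outputs $\bot$ and enters the dead state, where all outputs are $\bot$. Otherwise it takes the corresponding transition of the target. It outputs the resets and whether the new location is accepting. The machine has at most $s\Lambda+1$ states.

The learner computes the outputs on an input sequence one step at a time. It knows the current valuation, chooses a delay into the next box if there is one, and asks a reset information query and a membership query. Each step needs at most one more bit of precision.

A hypothesis Mealy machine gives a DTA with boxes as guards. Transitions with output $\bot$ are omitted. The location also stores the last acceptance bit, whose initial value comes from a query on the empty word.

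Given a counterexample and its resets, the learner computes the sequence of actions and boxes along the target's run. The two Mealy machines differ on this sequence. Otherwise, by induction, the hypothesis DTA would have the same valuations and the same verdict as the target. The Mealy version of $L^*$~\cite{Angluin87,ShahbazG09} therefore applies. It runs in time polynomial in the numbers of states and inputs and in the counterexample length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
If $\kappa(s)$ is polynomially bounded, then so is $\Lambda$, and Lemma~\ref{lem:upper} gives a polynomial learner.

Conversely, suppose that $\kappa(s)$ is not polynomially bounded and that there is a learner with bound $P$. For large $s$, Bertrand's postulate gives a prime $p=\Theta(s^{1/3})$ with $cp^3\leq s$. A word with at most $p$ actions and integer delays at most $\kappa(s)\leq2^s$ has size $\ell=O(s^2)$. Hence there is a constant $h$ such that $P(s+\ell)\leq p^h$ for all these $\ell$ and all large $s$. Put $q=h$.

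There are arbitrarily large $s$ with $\kappa(s)\geq s^{ch^3}\geq p^{cqh^2}$ and $p\geq cqh^2$. For such $s$, the family of Theorem~\ref{thm:two}(A), with $k-2$ unused clocks added, belongs to the class. For some target and teacher, the learner exceeds its bound with probability at least $3/4$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
For items~1--3, apply Theorem~\ref{thm:two} with a prime $p\in[cq\lambda,2cq\lambda]$ and $\kappa=p^{cq\lambda}$. Then $p/2\leq\log_2\kappa\leq p\log_2p$. Targets and test words have size $O(p^5)$, which is polynomial in $\log\kappa$.

For item~1, use case~(A) with $q=h\to\infty$. Then $\log\kappa=ch^3\log p$, so $p^h=2^{\Omega((\log\kappa)^{1/3})}$.

For item~2, use case~(A). Fix $h$ so that $p^h$ exceeds the learner's bound on hypothesis size, and let $q\to\infty$. The learner asks more than $p^q=\kappa^{1/(ch^2)}$ queries.

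For item~3, use case~(B). Fix $q$ so that $p^q$ exceeds the learner's bound on queries, and let $h\to\infty$. The learner submits a hypothesis of size greater than $p^h=\kappa^{1/(cq)}$.

For item~4, apply Theorem~\ref{thm:many}, adding unused clocks if necessary. The first bound follows with $q=h$ and $k=c'h^6$. For the second, choose $h=O(\log k)$ so that $2^h$ exceeds the bound on hypothesis size, and put $q=\lfloor k/(c'h^5)\rfloor$.
\end{proof}

\end{document}
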